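# SECOND-ORDER ASYMPTOTICS OF GRAPHICAL PROJECTION PURSUIT

Claude

*Autonomous unpublished manuscript*

For data vectors of equal length, the distribution function of a random one-dimensional projection is coupled with the normal distribution function plus an explicit Gaussian process. The bound on the uniform error is best possible, apart from a logarithmic factor. For isotropic data of equal length in $p$ dimensions, the worst-case error is $p^{-3/4+o(1)}$. Unequal lengths add one error term, and the limit laws of the fluctuations are described under the original conditions of Diaconis and Freedman.

*AMS 2020 subject classifications.* Primary 60F17; secondary 60G15, 62G30.
*Key words and phrases.* Projection pursuit, strong approximation, empirical process, Hermite expansion.

**1. Introduction.** Projection pursuit searches a high-dimensional data set for views that look non-Gaussian. Diaconis and Freedman (1984) showed why such views are special. Let $x_1,\dots,x_n$ lie in $\mathbb R^p$. Suppose that, along a sequence of suitably scaled data sets, for every $\varepsilon>0$,

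$$n^{-1}\operatorname{card}\{j:\ \big||x_j|^2-p\big|>\varepsilon p\}\to0,\tag{1.1}$$

$$n^{-2}\operatorname{card}\{(j,k):\ |x_j\cdot x_k|>\varepsilon p\}\to0.\tag{1.2}$$

Their main theorem says that, for $\gamma$ uniform on the unit sphere, the empirical law of the $\gamma\cdot x_j$ tends to $N(0,1)$ weakly in probability. To decide whether an observed departure from normality is unusual, one also needs the law of that departure. This paper approximates the departure by a Gaussian process and finds, up to logarithms, how accurate such an approximation can be for vectors of equal length.

The first-order phenomenon goes back to Sudakov (1978). Dümbgen and Del Conte-Zerial (2013) showed that the conditions are necessary, and Bobkov (2003) and Meckes (2009, 2012) gave rates. Bobkov, Chistyakov and Götze (2018) bounded the mean Kolmogorov distance by $O(p^{-1/2}\log p)$ under second-moment and thin-shell conditions. Their 2023 paper gives expansions of mean square distances and lower bounds. Klartag (2026) obtained $O(1/p)$ for isotropic log-concave laws. These results concern the size of the departure and not its law.

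The closest distributional results are for correlated normal variables. Csörgő and Mielniczuk (1996) treat stationary sequences, and Bardet and Surgailis (2013) treat arrays with decaying correlations. Delattre and Roquain (2016) prove a functional limit theorem without stationarity, assuming that the correlations affect the limit only through the first Hermite term. Theorem 1.1 below is nonasymptotic and makes no assumption on the inner products.

Here is the notation. Let $p\ge2$ and let $\mu$ be a probability on $\mathbb R^p\setminus\{0\}$, for instance the empirical law of the data. Write $x=\sqrt p\,r u$ with $r>0$ and $|u|=1$. Let $\mu_0$ be the law of $u$, and let $\omega$ be the uniform law on the unit sphere. With $\Phi$ and $\phi$ the standard normal distribution function and density, put

$$F_\gamma(t)=\mu\{x:\gamma\cdot x\le t\},\qquad G(t)=\int\Phi(t/r)\,d\mu,\qquad \eta=\int\min(1,|r-1|)\,d\mu .$$

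If all lengths equal $\sqrt p$, then $\eta=0$ and $G=\Phi$.

Let $\lambda$ be the largest eigenvalue of $\Sigma=\int uu^T d\mu_0$, and put $L=\log(e/\lambda)$. Always $1/p\le\lambda\le1$. Call $\mu$ *isotropic* if $\Sigma=I/p$. Condition (1.1) says that $\eta\to0$. Given (1.1), condition (1.2) says that $\lambda\to0$, because $\iint(u\cdot u')^2d\mu_0d\mu_0=\operatorname{tr}\Sigma^2$ lies between $\lambda^2$ and $\lambda$.

Finally, put

$$b_k=\iint(u\cdot u')^k\,d\mu_0\,d\mu_0-\int u_1^k\,d\omega,\qquad \kappa=\max\Big(\lambda,\ \sup_{k\ge1}\sqrt{b_k}\Big).\tag{1.3}$$

It is checked in Section 2 that $0\le b_k\le\lambda$, so $\lambda\le\kappa\le\sqrt\lambda$. Let $h_k$ be the orthonormal Hermite polynomials, and let $\xi_1,\xi_2,\dots$ be independent $N(0,1)$ variables. Define the Gaussian process

$$Z(t)=Z_b(t)=-\phi(t)\sum_{k\ge1}\sqrt{b_k/k}\;h_{k-1}(t)\,\xi_k .\tag{1.4}$$

It has a continuous version. If every $b_k$ were 1, it would be a Brownian bridge evaluated at $\Phi(t)$. Write $\|\cdot\|$ for the supremum norm on the line. The letters $C$ and $c$ denote positive absolute constants.

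THEOREM 1.1. *For every $\mu$, the uniform direction $\gamma$ and the process $Z$ can be constructed on one probability space so that*

$$E\|F_\gamma-G-Z\|\le C\sqrt{\lambda\kappa}\;L^2+C\sqrt{\lambda\,\eta\log(e/\eta)} .\tag{1.5}$$

*The last term is $0$ when $\eta=0$, and $\sqrt{\lambda\kappa}\le\lambda^{3/4}$.*

We shall see that $E\|Z\|\le C\kappa$ and $\|G-\Phi\|\le C\eta$. So (1.5) contains the theorem of Diaconis and Freedman, after deletion of the $o(n)$ zero vectors. It also gives the next term.

THEOREM 1.2. *Consider a sequence of measures $\mu$ in either of two cases:*

(a) *$\eta\to0$ and $\lambda\to0$, as under* (1.1–1.2); *put $\sigma=\sqrt\lambda$.*

(b) *$\eta=0$ and $\kappa/(\lambda L^4)\to\infty$; put $\sigma=\kappa$.*

*Then $(F_\gamma-G)/\sigma$ converges in law in $D[-\infty,\infty]$ if and only if $\beta_k=\lim b_k/\sigma^2$ exists for each $k$, and the limit is then $Z_\beta$. Whether or not it converges, for $x>0$,*

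$$\limsup P\{\|F_\gamma-G\|>x\sigma\}\le2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2}.\tag{1.6}$$

For an independent sample of size $n$, Komlós, Major and Tusnády (1975) approximate the empirical distribution function with error $O(n^{-1}\log n)$. By analogy one might expect an error near $\lambda$ in (1.5). This is false: the geometric mean $\sqrt{\lambda\kappa}$ is needed throughout the range of $\kappa$.

THEOREM 1.3. *There is an absolute constant $m_0$ with the following property. For $m_0\le m\le p$ there is a measure $\mu$ with $\eta=0$, $1/p\le\lambda\le2/p$ and $\sqrt{m/2}\le p\kappa\le\sqrt m$, such that*

$$E\|F_\gamma-W\|\ge c\sqrt{\lambda\kappa\log(\kappa/\lambda)}$$

*for every right-continuous Gaussian process $W$, whatever its mean and covariance and however it is coupled with $\gamma$. For $m=p$, the measure is the empirical law of an isotropic set of $2(p-1)$ points.*

Thus, for isotropic data with lengths $\sqrt p$ and $p$ large, the worst-case error of the best Gaussian approximation lies between $cp^{-3/4}(\log p)^{1/2}$ and $Cp^{-3/4}(\log p)^2$.

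Theorems 1.1 and 1.2 are proved in Section 2. Section 3 computes some limits, and Section 4 proves Theorem 1.3.

**2. Proofs of Theorems 1.1 and 1.2.** Realize $\gamma$ as $g/|g|$, with $g$ standard normal in $\mathbb R^p$. Let $\xi$ denote a generic $N(0,1)$ variable. For a function $f=\sum\hat f_kh_k$ on the line, $\|f\|_2^2=Ef(\xi)^2$.

Put $\nu=\mu_0-\omega$. Subtracting $\omega$ will account for the division by $|g|$. Since $1/p\le\lambda$, we have $\int(u\cdot a)^2d|\nu|\le2\lambda|a|^2$ for all $a\in\mathbb R^p$. By Cauchy–Schwarz,

$$\Big|\int w(u)\,u\,d\nu\Big|^2\le2\lambda\int w^2\,d|\nu| .\tag{2.1}$$

Define

$$M(f)=\int[f(u\cdot g)-\hat f_0]\,d\nu,\qquad Z(f)=\sum_{k\ge1}\hat f_k\sqrt{b_k}\,\xi_k .$$

Write $M(t)$ and $Z(t)$ when $f=1_{(-\infty,t]}$. This agrees with (1.4).

Mehler's formula gives $E\{h_k(u\cdot g)h_l(u'\cdot g)\}=\delta_{kl}(u\cdot u')^k$. So the $M(h_k)$ are orthogonal, with variances $\iint(u\cdot u')^kd\nu\,d\nu=b_k\ge0$. Moreover $b_1=|\int u\,d\mu_0|^2\le\lambda$, and $b_k\le\operatorname{tr}\Sigma^2\le\lambda$ for $k\ge2$. In particular,

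$$\|M(f)\|_2=\|Z(f)\|_2\le\kappa\|f\|_2 .\tag{2.2}$$

The first two lemmas are routine. They use only the bound $\Sigma\le\lambda I$, so they also apply when $u$ has law $\omega$. The first is a consequence of the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 2004). We include a stochastic proof, in the spirit of Lehec (2014).

LEMMA 2.1. *Let $f_i(x,y)$, $i\le J$, be measurable, with $|f_i|\le1$ and $\int Ef_i(x,\xi)^2d\mu\le v$. Put $S_i=\int[f_i(x,u\cdot g)-Ef_i(x,\xi)]\,d\mu$. Then*

$$E\max_i|S_i|\le C\sqrt{\lambda v\log2J}+C\lambda\log2J .$$

PROOF. Let $g=B_1$, with $B$ a Brownian motion. Fix $i$ and $|\theta|\le1/(2\lambda)$, and put

$$\psi_x(s,y)=\log E\exp\{\lambda\theta[f_i(x,y+\sqrt{1-s}\,\xi)-Ef_i(x,\xi)]\}.$$

Let $A_s=\lambda^{-1}\int\psi_x(s,u\cdot B_s)\,d\mu$. By Itô's formula, for $s<1$,

$$dA_s=\Big(\lambda^{-1}\int\psi_x'\,u\,d\mu\Big)\cdot dB_s-\frac1{2\lambda}\int(\psi_x')^2d\mu\,ds .$$

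As in (2.1), the quadratic variation grows at rate at most $\lambda^{-1}\int(\psi_x')^2d\mu$. So $e^{A_s}$ is a bounded supermartingale. Letting $s\to1$ gives $Ee^{\theta S_i}\le e^{A_0}\le e^{\lambda v\theta^2}$, since $e^z\le1+z+z^2$ for $|z|\le1$. Hence $E\max|S_i|\le\theta^{-1}\log2J+\lambda v\theta$ for $0<\theta\le1/(2\lambda)$. Optimize over $\theta$. □

LEMMA 2.2. *Let $H(t)=\mu\{x: r\,u\cdot g\le t\}-G(t)$. For $\lambda\le\delta\le1$,*

(a) $E\sup\{|H(t)-H(t')|:|G(t)-G(t')|\le\delta\}\le C\sqrt{\lambda\delta\log(e/\delta)}+C\lambda L^2$,

(b) $E\sup\{|Z(t)-Z(t')|^2:|\Phi(t)-\Phi(t')|\le\delta\}\le C\kappa^2\delta\log(e/\delta)$.

*Part* (b) *holds for all $0<\delta\le1$, and $E\|Z\|^2\le C\kappa^2$.*

PROOF. Parametrize the line by $G(t)$. Let $D_k$ be the largest absolute increment of $H$ over the dyadic intervals of length $2^{-k}$. Lemma 2.1 gives

$$ED_k\le C\sqrt{\lambda2^{-k}(k+1)}+C\lambda(k+1).$$

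Let $k_0$ and $k_1$ be the largest integers with $2^{-k_0}\ge\delta$ and $2^{-k_1}\ge\lambda$. Since $H+G$ is nondecreasing, the oscillation of $H$ on an interval of level $k_1$ is at most $D_{k_1}+C\lambda$. By chaining, the supremum in (a) is at most $C(\lambda+\sum_{k=k_0}^{k_1}D_k)$. This proves (a).

By (2.2), $E(Z(t)-Z(t'))^2\le\kappa^2|\Phi(t)-\Phi(t')|$. So (b) is the usual Gaussian chaining bound. For the last claim, take $\delta=1$ and use $Z(-\infty)=0$. □

The next lemma drives the argument. Let $N$ be the number operator on $L^2(g)$, which multiplies the $k$th chaos component $Y_k$ of $Y$ by $k$. Thus $\|N^{1/2}Y\|_2^2=E|\nabla Y|^2$; see Nourdin and Peccati (2012). Roughly, the lemma says that a wave of frequency $\beta$ can carry the $k$th chaos down to low degrees only if $\sqrt k$ is near $\beta$.

LEMMA 2.3. *For $|u|=1$, $\beta\ge0$ and $Y\in L^2(g)$,*

$$\|(N+1)^{-1/2}(e^{\pm i\beta u\cdot g}Y)\|_2^2\le3\sum_{k\ge0}\frac{\|Y_k\|_2^2}{(1+|\sqrt{k+1/2}-\beta|)^2}.$$

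*The same holds with $\cos(\beta u\cdot g)$ or $\sin(\beta u\cdot g)$ in place of the exponential.*

PROOF. Let $X$ be complex-valued, with $X$ and $\nabla X$ square integrable. The derivative $\partial_u$ maps the $k$th chaos into the $(k-1)$st, with norm at most $\sqrt k$. So

$$|E\{\bar X\,\partial_uX\}|\le\sum_k\sqrt k\,\|X_{k-1}\|_2\|X_k\|_2\le\sum_k\frac{\sqrt k+\sqrt{k+1}}2\|X_k\|_2^2\le\sum_k\sqrt{k+\tfrac12}\,\|X_k\|_2^2 .$$

Write $e=e^{\pm i\beta u\cdot g}$ and $d_k=\frac12+(\sqrt{k+1/2}-\beta)^2$. Then

$$\|(N+1)^{1/2}(eX)\|_2^2=\|X\|_2^2+E|\nabla X\pm i\beta uX|^2\ge\sum_k\Big(1+k+\beta^2-2\beta\sqrt{k+\tfrac12}\Big)\|X_k\|_2^2=\sum_kd_k\|X_k\|_2^2 .$$

Therefore

$$|\langle eY,eX\rangle|=|\langle Y,X\rangle|\le\Big(\sum_k\|Y_k\|_2^2/d_k\Big)^{1/2}\|(N+1)^{1/2}(eX)\|_2 .$$

As $X$ varies, $eX$ runs through the domain of $N^{1/2}$. The claim follows by duality, since $(1+z)^2\le3(\frac12+z^2)$. For sines and cosines, use the triangle inequality. □

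From now on, $\alpha$ runs through the frequencies $m/\sqrt L$, $m=1,2,\dots$, which are at most $1/\lambda$. Let $f_a$ run through the functions $\cos\alpha y$ and $\sin\alpha y$, and let $\alpha_a$ be the frequency of $f_a$. Call

$$q=\text{const}+\sum_{\alpha_a\le T}c_af_a$$

*admissible of order $T$* if $|c_a|\le1/(\alpha_a\sqrt L)$ for all $a$.

Three elementary facts will be used. Let $K_\alpha$ be Poisson with mean $\alpha^2$. The generating function of the $h_k$ and Chernoff's bound give

$$(\hat f_a)_k^2\le P\{K_{\alpha_a}=k\},\qquad P\{|\sqrt{K_\alpha}-\alpha|>z\}\le2e^{-z^2}.\tag{2.3}$$

Also, for $0<s<1$ and real $x$,

$$L^{-1/2}\sum_\alpha\frac{e^{-\alpha^2(1-s)/2}}{1+|\alpha\sqrt s-x|}\le CL .\tag{2.4}$$

To see (2.4), drop the denominator if $s\le1/2$. Otherwise drop the exponential and compare with a harmonic sum.

Let $g=B_1$ again, and put $M_s(f)=E\{M(f)\mid B_s\}$. Then

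$$dM_s(f)=V_s(f)\cdot dB_s,\qquad V_s(f)=\int(f^{[s]})'(u\cdot B_s)\,u\,d\nu,$$

where $f^{[s]}(y)=Ef(y+\sqrt{1-s}\,\xi)$. Fix $0<s<1$, and regard $V_s(f)$ as a function of the standard normal vector $g'=B_s/\sqrt s$. The operators $N$ and $\nabla$ now refer to $g'$. We have

$$V_s(h_k)=\sqrt k\,s^{(k-1)/2}\int h_{k-1}(u\cdot g')\,u\,d\nu .$$

This vector lies in chaos $k-1$, and

$$E|V_s(h_k)|^2=ks^{k-1}b_k\le\frac{(1-s^k)\,b_k}{1-s}.\tag{2.5}$$

LEMMA 2.4. *Fix $0<s<1$, and put $Q_{aa'}=V_s(f_a)\cdot V_s(f_{a'})$. There are linear maps $R_a$ from $L^2(\Phi)$ to the square integrable functions of $B_s$ such that*

$$Q_{aa'}-EQ_{aa'}=R_a(f_{a'})+R_{a'}(f_a)\tag{2.6}$$

*and, with $\alpha=\alpha_a$,*

$$\|R_a(f)\|_2^2\le12\lambda^2\alpha^4e^{-\alpha^2(1-s)}\sum_{k\ge1}\frac{ks^{k-1}b_k\hat f_k^2}{(1+|\sqrt{k-1/2}-\alpha\sqrt s|)^2}.\tag{2.7}$$

PROOF. For a square integrable vector field $w$, define a random variable $\Lambda w$ by requiring

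$$E\{Y\Lambda w\}=E\{w\cdot(N+1)^{-1}\nabla Y\}$$

for all polynomials $Y$. Since $\|(N+1)^{-1/2}\nabla Y\|_2^2=\operatorname{Var}Y$, this is legitimate, and

$$\|\Lambda w\|_2\le\|(N+1)^{-1/2}w\|_2,\qquad\Lambda\nabla Y=Y-EY .$$

The Jacobian

$$\nabla V_s(f_a)=-\sqrt s\,\alpha^2e^{-\alpha^2(1-s)/2}\int f_a(\sqrt s\,u\cdot g')\,uu^T\,d\nu$$

is bounded and symmetric. Put $R_a(f)=\Lambda[\nabla V_s(f_a)\,V_s(f)]$. Then (2.6) is the product rule.

Take $(N+1)^{-1/2}$ inside the integral over $u$, and use (2.1) pointwise:

$$\|R_a(f)\|_2^2\le2\lambda\alpha^4e^{-\alpha^2(1-s)}\int\big\|(N+1)^{-1/2}\big[f_a(\sqrt s\,u\cdot g')\;u\cdot V_s(f)\big]\big\|_2^2\,d|\nu| .$$

Apply Lemma 2.3 with $\beta=\alpha\sqrt s$. To finish, use $\int(u\cdot V_s(h_k))^2d|\nu|\le2\lambda|V_s(h_k)|^2$ and (2.5). □

The factor $b_k$ in (2.7) will allow us to divide by the variance of $Z$, however small it is. The denominator will allow us to sum over frequencies at a logarithmic cost. High frequencies are treated first.

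PROPOSITION 2.1. *Let $q_1,\dots,q_J$ be admissible of order $1/\lambda$, with $J\le1/\lambda$ and $\|q_i\|_2^2\le v$. Then*

$$E\max_iM(q_i)^2\le CL^2(\kappa^2v+\lambda\kappa L).$$

PROOF. Let $\ell=2+L$. Apply Itô's formula to $(\varepsilon+\sum_i|M_s(q_i)|^\ell)^{2/\ell}$. By concavity of the outer power and Hölder's inequality, the drift is at most $(\ell-1)(\sum_i|V_s(q_i)|^\ell)^{2/\ell}$. Letting $\varepsilon\to0$,

$$E\max_iM(q_i)^2\le CL\int_0^1E\max_i|V_s(q_i)|^2\,ds .\tag{2.8}$$

Write $\alpha=\alpha_a$ and $\alpha'=\alpha_{a'}$, and let $K=K_{\alpha'\sqrt s}$. By (2.3),

$$ks^{k-1}(\hat f_{a'})_k^2\le\alpha'^2e^{-\alpha'^2(1-s)}P\{K=k-1\}.$$

Also

$$1+\sqrt s\,|\alpha-\alpha'|\le\big(1+|\sqrt{K+1/2}-\alpha\sqrt s|\big)\big(1+|\sqrt{K+1/2}-\alpha'\sqrt s|\big),$$

and the last factor has bounded second moment by (2.3). So (2.7) yields

$$\|R_a(f_{a'})\|_2\le C\lambda\kappa\,\frac{\alpha^2\alpha'\,e^{-(\alpha^2+\alpha'^2)(1-s)/2}}{1+\sqrt s\,|\alpha-\alpha'|}.$$

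By (2.5) and (2.6), simultaneously for all $i$,

$$|V_s(q_i)|^2\le\frac{\kappa^2v}{1-s}+\frac2L\sum_{a,a'}\frac{|R_a(f_{a'})|}{\alpha_a\alpha_{a'}} .$$

Take expectations, sum over $a'$ by (2.4), and then sum over $a$. The result is

$$E\max_i|V_s(q_i)|^2\le C(\kappa^2v+\lambda\kappa L)/(1-s).$$

Use this in (2.8) for $s\le1-\lambda^4$. For larger $s$, use $|V_s(q_i)|\le2\|q_i'\|\le C/\lambda$, which contributes at most $C\lambda^2\le C\lambda\kappa$ to the integral. □

Low frequencies are coupled by a continuous Lindeberg argument. For related uses of Lindeberg's method, martingale embeddings and Gaussian integration by parts in transport bounds, see Dedecker, Merlevède and Rio (2013), Eldan, Mikulincer and Zhai (2020), and Ledoux, Nourdin and Peccati (2015), respectively.

PROPOSITION 2.2. *Let $q_1,\dots,q_J$ be admissible of order $T$, with $J\le1/\lambda$ and $1\le T\le\lambda^{-1/2}$. Then $g$ and $(\xi_k)$ can be coupled so that*

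$$E\max_i|M(q_i)-Z(q_i)|\le C\lambda L^2\sqrt T .$$

PROOF. *Step 1: interpolation.* There are $d\le2T\sqrt L\le2/\lambda$ indices $a$ with $\alpha_a\le T$. Let $c_{ia}$ be the coefficients of $q_i$, and give $\mathbb R^d$ the seminorm

$$[x]=\max_i\Big|\sum_ac_{ia}x_a\Big|\le\sum_a|x_a| .$$

By Kantorovich–Rubinstein duality and the gluing lemma, it suffices to bound $E\Psi((M(f_a))_a)-E\Psi((Z(f_a))_a)$ for functions $\Psi$ that are 1-Lipschitz for $[\cdot]$. Convolve $\Psi$ with the law $N(0,(\lambda/d)^2I)$. This changes $\Psi$ by at most $\lambda$, so we may assume that $\Psi$ is smooth and $|\partial_a\partial_{a'}\Psi|\le d/\lambda$.

For this calculation take $(\xi_k)$ independent of $B$, and put

$$Z^s(f)=\sum_{k\ge1}\hat f_k\sqrt{b_k(1-s^k)}\,\xi_k,\qquad X_s=\big(M_s(f_a)+Z^s(f_a)\big)_a .$$

Then $X_0$ and $X_1$ are the two vectors to be compared. The covariance of $Z^s(f_a)$ and $Z^s(f_{a'})$ has derivative $-EQ_{aa'}$ in $s$. By Itô's formula, Gaussian interpolation and (2.6),

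$$\frac d{ds}E\Psi(X_s)=\frac12\sum_{a,a'}E\{(Q_{aa'}-EQ_{aa'})\,\partial_a\partial_{a'}\Psi(X_s)\}=\sum_{a,a'}E\{R_a(f_{a'})\,\partial_a\partial_{a'}\Psi(X_s)\}.\tag{2.9}$$

*Step 2: bands.* Fix $0<s<1$. For $j\ge0$, let $P_j$ be the orthogonal projection onto the span of the $h_k$ with $j^2<k\le(j+1)^2$. Put $D=1+\sqrt{10L}$ and

$$E_j=\operatorname{span}\{P_jf_a:\ \alpha_a\le T,\ |\alpha_a-j|\le D\}.$$

Then $\dim E_j\le CL$, and $E_j=\{0\}$ for $j>T+D$. Choose $e_{jl}\in E_j$ so that the variables $\zeta_{jl}=Z^s(e_{jl})$ form an orthonormal basis of $Z^s(E_j)$. Different bands involve different $\xi_k$, so all the $\zeta_{jl}$ are independent $N(0,1)$. By (2.5) and (2.7),

$$\|R_a(e_{jl})\|_2\le\frac{C\lambda\alpha_a^2\,e^{-\alpha_a^2(1-s)/2}}{\sqrt{1-s}\,(1+|\alpha_a\sqrt s-j|)},\qquad\|R_a(f)\|_2\le\frac{C\lambda T^2}{\sqrt{1-s}}\,\|Z^s(f)\|_2 .\tag{2.10}$$

Put $\Pi f=\sum_{j,l}E\{Z^s(f)\zeta_{jl}\}\,e_{jl}$. Thus $Z^s(\Pi f)$ is the orthogonal projection of $Z^s(f)$ onto the span of the $\zeta_{jl}$. Compare $\Pi f_a$ with $\sum_{|j-\alpha_a|\le D}P_jf_a$, and use (2.3), to get

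$$\|Z^s(f_a-\Pi f_a)\|_2^2\le2e^{-(D-1)^2}\le2\lambda^{10}.$$

So replacing $R_a(f_{a'})$ by $R_a(\Pi f_{a'})$ in (2.9) costs at most

$$Cd^3T^2\lambda^5(1-s)^{-1/2}\le C\lambda(1-s)^{-1/2}.$$

*Step 3: integration by parts.* The variables $R_a(e_{jl})$ depend only on $B$. Given $B$, Gaussian integration by parts shows that

$$\sum_{a,a'}E\{R_a(\Pi f_{a'})\,\partial_a\partial_{a'}\Psi(X_s)\}=E\{U\cdot\nabla\Psi(X_s)\},\qquad U_a=\sum_{j,l}R_a(e_{jl})\,\zeta_{jl}.$$

This is at most $E[U]$ in absolute value. Given $B$, each of the $J$ sums $\sum_ac_{ia}U_a$ is centered normal, with variance at most

$$\Theta^2=\sum_{j,l}\Big(\sum_a\frac{|R_a(e_{jl})|}{\alpha_a\sqrt L}\Big)^2 .$$

Hence $E[U]\le C\sqrt L\,\|\Theta\|_2$. By Minkowski's inequality and (2.10),

$$\|\Theta\|_2^2\le\frac{C\lambda^2L}{1-s}\sum_{j\le T+D}S_j^2,\qquad S_j=L^{-1/2}\sum_{\alpha\le T}\frac{\alpha\,e^{-\alpha^2(1-s)/2}}{1+|\alpha\sqrt s-j|}.$$

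By Cauchy–Schwarz and (2.4),

$$S_j^2\le CL\cdot L^{-1/2}\sum_{\alpha\le T}\frac{\alpha^2e^{-\alpha^2(1-s)/2}}{1+|\alpha\sqrt s-j|}.$$

Summing over $j\le T+D$ costs another factor $CL$. Summing then over $\alpha$ gives

$$\sum_jS_j^2\le CL^2\min\{T,(1-s)^{-1/2}\}^3 .$$

Altogether,

$$\Big|\frac d{ds}E\Psi(X_s)\Big|\le C\lambda L^2(1-s)^{-1/2}\min\{T,(1-s)^{-1/2}\}^{3/2}.$$

Split the integral over $s$ at $1-T^{-2}$. Each part is at most $C\lambda L^2\sqrt T$. □

PROPOSITION 2.3. *There is a coupling of $g$ and $(\xi_k)$ with $E\sup_t|M(t)-Z(t)|\le C\sqrt{\lambda\kappa}\,L^2$.*

PROOF. Let $J=\lfloor1/\lambda\rfloor$ and $t_i=\Phi^{-1}(i/(J+1))$ for $1\le i\le J$. Apply Lemma 2.2 with $\delta=\lambda$ and $r\equiv1$, once for $\mu_0$ and once for $\omega$. This shows that restricting $t$ to the $t_i$ costs at most $C\lambda L^2$.

Let $A=\pi\sqrt L$, so that $|t_i|\le A$ and $P\{|\xi|>A\}\le\lambda$. Write $1_i=1_{(-\infty,t_i]}$. Let $q_i^T$ be the Fourier partial sum of $1_i$ on $[-A,A]$, with frequencies at most $T$, extended periodically. Its $m$th coefficients are at most $2/(\pi m)$ in absolute value, so it is admissible. It is bounded by an absolute constant, because the partial sums of $\sum m^{-1}\sin my$ are. By Parseval's identity on $[-A,A]$,

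$$\|1_i-q_i^T\|_2^2\le C/T+CP\{|\xi|>A\}\le C/T,\qquad1\le T\le1/\lambda .\tag{2.11}$$

Take $T=\kappa/\lambda$, which lies in $[1,\lambda^{-1/2}]$, and write

$$M(t_i)-Z(t_i)=M(1_i-q_i^{1/\lambda})+M(q_i^{1/\lambda}-q_i^T)+[M(q_i^T)-Z(q_i^T)]+Z(q_i^T-1_i).$$

Using (2.11), the expected maxima over $i$ of the absolute values of the four terms are bounded as follows:

- the first by $C\lambda L$, from Lemma 2.1;
- the second by $C\sqrt{\lambda\kappa}\,L^{3/2}$, from Proposition 2.1;
- the third by $C\sqrt{\lambda\kappa}\,L^2$, under the coupling of Proposition 2.2;
- the fourth by $C\kappa\sqrt{L/T}=C\sqrt{\lambda\kappa L}$, from (2.2).

Since $\lambda\le\kappa$, the proposition follows. □

PROOF OF THEOREM 1.1. Use the coupling of Proposition 2.3, and put $\tau=|g|/\sqrt p$. Let $H$ be as in Lemma 2.2, and let $H_0$ be the same process with $r$ replaced by 1. Let $\Phi_p$ be the distribution function of $\sqrt p\,u_1$ under $\omega$. Then

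$$F_\gamma(t)=G(t\tau)+H(t\tau),\qquad M(t\tau)=H_0(t\tau)+\Phi(t\tau)-\Phi_p(t).$$

So $F_\gamma(t)-G(t)-Z(t)$ is the sum of five terms:

$$(M-Z)(t\tau)+(\Phi_p-\Phi)(t)+[Z(t\tau)-Z(t)]+(H-H_0)(t\tau)+[(G-\Phi)(t\tau)-(G-\Phi)(t)].$$

The first is covered by Proposition 2.3. For the second, $\|\Phi_p-\Phi\|\le C/p\le C\lambda$; see Bobkov, Chistyakov and Götze (2018, Proposition 3.1).

For the other three, note that the first two derivatives of $z\mapsto\Phi(te^z)$ are bounded uniformly in $t$. In particular $|\Phi(t\tau)-\Phi(t)|\le C|\tau-1|$, and

$$\sup_t\int|\Phi(t/r)-\Phi(t)|\,d\mu\le C\eta .\tag{2.12}$$

By Gaussian concentration, $|\tau-1|\le C\sqrt{\lambda L}$ outside an event of probability at most $\lambda$. Use Lemma 2.2(b) off that event and Cauchy–Schwarz on it. The expected supremum of the third term is at most

$$C\kappa\lambda^{1/4}L^{3/4}+C\kappa\sqrt\lambda\le C\sqrt{\lambda\kappa}\,L^{3/4},$$

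because $\kappa\le\sqrt\lambda$.

For the fourth term, let $\eta'=\max(\eta,\lambda)$. Choose at most $1/\eta'$ points which cut the line into intervals of $\Phi$-mass at most $\eta'$. By (2.12), these intervals have $G$-mass at most $C\eta'$. At the chosen points, apply Lemma 2.1 to $1\{ry\le t\}-1\{y\le t\}$, with $v=C\eta'$. Between them, apply Lemma 2.2(a) to $H$ and to $H_0$. This gives

$$E\|H-H_0\|\le C\sqrt{\lambda\eta'\log(e/\eta')}+C\lambda L^2,$$

which is within the bound (1.5).

The fifth term is the $\mu$-average of a second difference of $z\mapsto\Phi(te^z)$, with steps $\log\tau$ and $-\log r$. It is therefore at most

$$C|\log\tau|\int\min(1,|\log r|)\,d\mu\le C\eta\,|\log\tau| .$$

Since $E|\log\tau|\le C/\sqrt p\le C\sqrt\lambda$, this too is within (1.5). □

PROOF OF THEOREM 1.2. In both cases the right side of (1.5) is $o(\sigma)$, so it suffices to study $Z/\sigma$. Since $\kappa\le\sigma$, these processes are tight in $C[-\infty,\infty]$ by Lemma 2.2(b).

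If $b_k/\sigma^2\to\beta_k$ for every $k$, the covariances converge to those of $Z_\beta$ by dominated convergence. Conversely, every subsequence has a further subsequence along which all these ratios converge. The law of $Z_\beta$ determines $\sum\beta_k\hat f_k^2$ for step functions $f$, hence for all $f\in L^2(\Phi)$, and so determines $\beta$. Thus convergence in law forces the subsequential limits $\beta$ to agree.

For (1.6), add to $Z/\sigma$ an independent process of the form (1.4) with coefficients $1-b_k/\sigma^2$. The sum is a Brownian bridge evaluated at $\Phi(t)$. By Anderson (1955), translating a centered Gaussian law cannot increase the measure of a symmetric convex set. So $\|Z\|/\sigma$ is stochastically smaller than the supremum norm of the bridge. The tail of the latter is the right side of (1.6), which is continuous in $x$. □

**3. Examples with Gaussian fluctuations.** In these examples all lengths are $\sqrt p$, so $G=\Phi$. Recall that $\int u_1^kd\omega$ is $0$ for odd $k$, is $1/p$ for $k=2$, and is at most $3/p^2$ for $k\ge4$.

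EXAMPLE 3.1. *Orthogonal data.* Take $n\to\infty$ orthogonal vectors, with $n/p\to\rho\in[0,1]$. Then $\lambda=1/n$. In Theorem 1.2(a), $\beta_2=1-\rho$ and all other $\beta_k$ equal 1. For $\rho=0$ the limit is the Brownian bridge, and (1.6) is an equality.

EXAMPLE 3.2. *Paired comparisons.* Take the $p(p-1)$ vectors $\sqrt{p/2}\,(e_i-e_j)$, $i\ne j$, where the $e_i$ are the coordinate vectors. Here $\lambda=1/(p-1)$. Each $u$ has inner product $1/2$ with $2(p-2)$ of the unit vectors, and $-1/2$ with as many. Apart from $\pm u$, it is orthogonal to the rest. So $\beta_k=2^{2-k}$ for even $k\ge4$, and $\beta_k=0$ otherwise. The fluctuations are of order $p^{-1/2}$, but their limit has smooth paths.

EXAMPLE 3.3. *Large data sets.* Take any data with $\lambda=O(1/p)$ and $n=o(p^2/\log^8p)$. Letting $k\to\infty$ through even values in (1.3) gives $\kappa^2\ge1/n$, so Theorem 1.2(b) applies. No limit process is zero, because $b_k\le b_4+3/p^2$ for $k\ge4$, whence $\max_{k\le4}\beta_k=1$.

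**4. Examples of non-Gaussian fluctuations.** Let $m\le p$ and $\delta=m^{-1/2}$. Let $\mu^*$ be the empirical law of the $2(m-1)$ points

$$\sqrt p\,\big(\sqrt{1-\delta^2}\,e_j\pm\delta e_m\big),\qquad j<m .$$

Its projection is the average of two copies of one sample, shifted by about $\pm\delta g_m$. The single variable $g_m$ therefore governs the roughness of the whole distribution function at scale $\delta$. A Gaussian process cannot imitate this.

Write $F^*_\gamma$ for the distribution function of the projection of $\mu^*$, and put $\varepsilon=m^{-3/4}\sqrt{\log m}$.

PROPOSITION 4.1. *If $m_0\le m\le p$, then $E\|F^*_\gamma-W\|\ge c\varepsilon$ for every right-continuous Gaussian process $W$ and every coupling.*

PROOF. All limits are as $m\to\infty$, uniformly in $p\ge m$. Let $K=10^4$, and let $\chi$ equal $(-1)^l$ on $(l\delta,(l+1)\delta]$ for $0\le l<K$, and $0$ elsewhere. For integers $0\le i<m^{1/4}$, put $t_i=2iK\delta$ and

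$$\Delta_iF=\sum_{l=0}^{K-1}(-1)^l\big[F(t_i+(l+1)\delta)-F(t_i+l\delta)\big],\qquad\mathcal N(F)=\max_i|\Delta_iF|\le2K\|F\| .$$

*Step 1: passage to a Gaussian direction.* Let $F^*_g(t)=\mu^*\{u\cdot g\le t\}=\Phi(t)+H(t)$, so that $F^*_\gamma(t)=F^*_g(t\tau)$. For $\mu^*$, the largest eigenvalue of $\Sigma$ is $1/m$.

Pairing adjacent intervals shows that $\Delta_i\Phi=O(1/m)$ and $\Delta_i\Phi(\tau\,\cdot)=O(\tau^2/m)$. Only points $t=O(m^{-1/4})$ occur in $\mathcal N$. At such points, $|\Phi(t\tau)-\Phi(t)|=O(m^{-3/4}\sqrt{\log m})$ outside an event of probability $1/m$. Lemma 2.2(a) now gives

$$E\,\mathcal N(F^*_\gamma-F^*_g)=O(m^{-7/8}\log m).\tag{4.1}$$

By Mehler's formula, $E(\Delta_iH)^2\le K\delta/m$. Hence

$$\max_iE|\Delta_iF^*_\gamma|=O(m^{-3/4}).\tag{4.2}$$

*Step 2: two degrees of roughness.* Condition on $g_m=z$, with $|z|\le1$. Put $Y_j=\sqrt{1-\delta^2}\,g_j$ and $\chi_z(y)=\frac12[\chi(y+\delta z)+\chi(y-\delta z)]$. Then

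$$\Delta_iF^*_g=\frac1{m-1}\sum_{j<m}\chi_z(Y_j-t_i).$$

The function $\chi_z(\cdot-t_i)$ is bounded by 1, has integral $0$, and vanishes off the window $O_i=(t_i-\delta,\,t_i+(K+1)\delta]$. The windows are disjoint. On them, the density of $Y_j$ is $\phi(0)+o(1)$ and has bounded derivative. So each summand has mean $O(1/m)$.

Suppose first that $|z-\frac12|\le1/K$. The function $\chi_{1/2}$ vanishes off a set of length $2\delta$, and $\chi_z$ differs from it on a set of length at most $2(K+1)\delta/K$. So each summand has variance at most $5\delta$. By Bernstein's inequality, $|\Delta_iF^*_g|>3\varepsilon$ has conditional probability $O(m^{-1/3})$. Hence $\mathcal N(F^*_g)\le3\varepsilon$ with conditional probability tending to 1.

Suppose next that $|z|\le1/4$. Then $|\chi_z|=1$ on a set of length at least $K\delta/2$. Condition further on which $Y_j$ fall in which window. By Chebychev's inequality and a union bound, with probability tending to 1 every window holds between $K\sqrt m/3$ and $K\sqrt m$ points.

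The sums for different windows are now independent. Within a window the terms are independent and bounded by 1, with mean $O(\delta)$ and variance at least $1/5$. By the Berry–Esseen theorem, a given sum exceeds its mean by $\frac14\sqrt{\log m}$ standard deviations with probability at least

$$1-\Phi\big(\tfrac14\sqrt{\log m}\big)-O(m^{-1/4})\ge m^{-1/8}.$$

There are at least $m^{1/4}$ windows, so with probability tending to 1 some sum does this. Each sum has mean $O(1)$ and variance at least $K\sqrt m/15$. Therefore, with conditional probability tending to 1,

$$\mathcal N(F^*_g)\ge\sqrt K\,\varepsilon/16\ge6\varepsilon .$$

Both ranges of $z$ have fixed positive probability. By (4.1), there is an absolute $c_0>0$ such that, for large $m$, each of the events $\mathcal N(F^*_\gamma)\le4\varepsilon$ and $\mathcal N(F^*_\gamma)\ge5\varepsilon$ has probability at least $c_0$. Consequently

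$$E|\mathcal N(F^*_\gamma)-y|\ge c_0\varepsilon\quad\text{for every real }y.\tag{4.3}$$

*Step 3: Gaussian concentration.* Let $\theta=E\|F^*_\gamma-W\|$. By (4.2), $E|\Delta_iW|\le2K\theta+O(m^{-3/4})$. A normal variable $X$, whatever its mean, has standard deviation at most $\sqrt{\pi/2}\,E|X|$. By the Gaussian Poincaré inequality, $\operatorname{Var}\mathcal N(W)\le\max_i\operatorname{Var}\Delta_iW$. Take $y=E\mathcal N(W)$ in (4.3) to get

$$c_0\varepsilon\le2K\theta+\sqrt{\operatorname{Var}\mathcal N(W)}\le5K\theta+O(m^{-3/4}).$$

Since $m^{-3/4}=o(\varepsilon)$, the proposition follows. □

PROOF OF THEOREM 1.3. Let $w=m/p$. Let $\mu$ be the mixture of $\mu^*$, with weight $w$, and the uniform law on the sphere of radius $\sqrt p$, with weight $1-w$. Then $\lambda=w/m+(1-w)/p$ lies in $[1/p,2/p]$. For $m=p$, the measure is $\mu^*$ itself and is isotropic.

Mixing multiplies $\nu$ by $w$, and hence each $b_k$ by $w^2$. For $\mu^*$, the supremum of the $b_k$ is at most $1/m$, and it is at least $1/(2m)$ as in Example 3.3. So $\sqrt{m/2}\le p\kappa\le\sqrt m$ for $m\ge4$.

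Finally, $F_\gamma=wF^*_\gamma+(1-w)\Phi_p$. Apply Proposition 4.1 to the Gaussian process $(W-(1-w)\Phi_p)/w$:

$$E\|F_\gamma-W\|\ge cw\varepsilon=c\,p^{-1}m^{1/4}\sqrt{\log m}\ge c\sqrt{\lambda\kappa\log(\kappa/\lambda)}.\qquad\square$$

**5. Final remarks.** This section records one extension and the limits of the results.

REMARK 1. The proof of Proposition 2.3 is unchanged if $\nu=\mu_0$. It then concerns any $n$ jointly normal variables with mean 0, variance 1 and correlation matrix $\Gamma$. Put $\lambda=\|\Gamma\|_{\rm op}/n$ and $b_k=n^{-2}\sum_{i,j}\Gamma_{ij}^k$, and define $\kappa$ and $L$ from these as before. The empirical distribution function can be coupled with $\Phi+Z_b$, with expected uniform error at most $C\sqrt{\lambda\kappa}\,L^2$.

REMARK 2. Theorems 1.1 and 1.3 differ by a logarithmic factor, and we have not determined the correct one. Nor do we claim that the term involving $\eta$ is sharp.

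REMARK 3. When $\kappa$ is of order $\lambda$ and $\eta=0$, Theorem 1.1 says only that $E\|F_\gamma-\Phi\|=O(\lambda L^2)$. No Gaussian limit need exist in that range. For example, put mass $1/p$ at $\sqrt p\,e_1$ and spread the rest uniformly on the sphere of radius $\sqrt p$. Then $p(F_\gamma-\Phi_p)(t)=1\{\sqrt p\,\gamma_1\le t\}-\Phi_p(t)$. The rates of order $1/p$ known for special classes, such as that of Klartag (2026), are not consequences of our results.
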